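# Bounding Wasserstein Distances by Clustering Risks, with Consequences for Compressive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two distributions that are close in Wasserstein distance have nearly the same K-medians and K-means risks. This paper determines how far the converse holds. Let $Q_p$ be the largest gap between the $p$-th roots of their clustering risks, over all finite sets of centers. For supports of diameter one in any geodesic space, we prove that $W_1\lesssim Q_1\log(e/Q_1)$ and that $W_p\lesssim Q_p^{1/p}$ for $p>1$. The constants depend only on $p$. When one distribution is a mixture of $K$ Diracs, $K$ centers suffice and no boundedness or separation is needed. Clustering then controls every Wasserstein regular task up to a factor $\log K$ for $p=1$ and $K^{1/p}$ for $p>1$. All four bounds are optimal, already on the real line. As a consequence, a sketching guarantee for clustering transfers to all Wasserstein regular tasks with the same Hölder exponent.

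## 1 Introduction

A learning task compares two distributions through the risks that they assign to its hypotheses, while optimal transport compares them through the geometry of the data space. Vayer and Gribonval (2023) connect these viewpoints. They call a task *Wasserstein regular* when its metric is dominated by $W_p$, and they obtain guarantees for compressive statistical learning (CSL) from the chain
$$\text{task metric}\ \lesssim\ W_p\ \lesssim\ \mathrm{MMD}^{\delta}.$$
Their first examples of regular tasks are the *compression-type tasks*, such as K-medians and K-means, whose loss is a power of the distance to a set.

They study in detail what the second inequality costs. We ask what is lost in the first: *how much of the Wasserstein distance do compression-type tasks see?* For $p=1$, this asks what remains of Kantorovich duality when Lipschitz functions are replaced by distance functions. The answer decides whether the known obstacles to $W_p\lesssim\mathrm{MMD}^\delta$ limit the clustering guarantees themselves, or only one way of proving them.

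Our first contribution is the optimal converse for arbitrary distributions of bounded support. K-medians determines $W_1$ up to a logarithm, and K-means determines $W_2$ with Hölder exponent $1/2$. These bounds are dimension-free and hold in every geodesic space.

Our second contribution concerns mixtures of $K$ Diracs, which form the model set of compressive clustering. On this set clustering controls *all* Wasserstein regular tasks, including regression and classification with Lipschitz predictors. The optimal factor is $\log K$ for K-medians and $\sqrt K$ for K-means. It is $K^{1/p}$ for every $p>1$, so its order is discontinuous at $p=1$.

**Organization of the paper.** Section 2 presents the obstacles to a converse, then the matching upper bounds, and ends with related work. Section 3 draws the consequences for CSL. The longer proofs are in the appendices.

### 1.1 Notations and Definitions

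Throughout, $(\mathcal X,D)$ is a complete separable metric space and $p\in[1,\infty)$. The space is *geodesic* if any two points $x,y$ are joined by a path of length $D(x,y)$. Examples include closed convex subsets of separable Banach spaces, complete connected Riemannian manifolds and finite connected metric graphs. The ball $B(x,r)$ is open, and $D_S(x)=\inf_{y\in S}D(x,y)$.

We write $\mathcal P_p$ for the distributions with finite $p$-th moment, and $\mathfrak S_K$ for those supported on at most $K$ points. We set $\pi(f)=\int f\,d\pi$ and $\|f\|_\pi=\pi(|f|^p)^{1/p}$. Constants $C_p$ depend only on $p$ and may change from line to line.

Given $\pi,\pi'\in\mathcal P_p$, we always write $\mu=\pi-\pi'$ and $\nu=\pi+\pi'$. For $\phi\ge0$ in $L^p(\nu)$ and $a=\max(\|\phi\|_\pi,\|\phi\|_{\pi'})$, we have $a\le\|\phi\|_\nu\le 2a$ and
$$a^{p-1}\,\big|\|\phi\|_\pi-\|\phi\|_{\pi'}\big|\ \le\ |\mu(\phi^p)|\ \le\ p\,a^{p-1}\,\big|\|\phi\|_\pi-\|\phi\|_{\pi'}\big|. \tag{1}$$

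A task with loss $\ell\ge0$ and hypothesis space $\mathcal H$ has risk $\mathcal R(\pi,h)=\pi(\ell(\cdot,h))$ and task metric
$$\|\pi-\pi'\|_{\mathcal L(\mathcal H),p}=\sup_{h\in\mathcal H}\big|\mathcal R(\pi,h)^{1/p}-\mathcal R(\pi',h)^{1/p}\big|.$$
It is *$p$-Wasserstein regular with constant $L$* if this metric is at most $L\,W_p$ on $\mathcal P_p$.

## 2 Controlling Wasserstein Distances by Clustering Risks

### 2.1 Task Metrics and the Easy Direction

**Definition 1.** For $\pi,\pi'\in\mathcal P_p$, let
$$Q_{K,p}(\pi,\pi')=\sup_{1\le|S|\le K}\big|\|D_S\|_\pi-\|D_S\|_{\pi'}\big|,\qquad Q_p=\sup_K Q_{K,p},$$
$$T_p(\pi,\pi')=\sup\Big\{\big|\|\phi\|_\pi-\|\phi\|_{\pi'}\big|:\ \phi\ge0,\ \phi\text{ is 1-Lipschitz}\Big\}.$$

Thus $Q_{K,p}$ is the task metric of *$(K,p)$-clustering*, which is K-medians for $p=1$ and K-means for $p=2$.

**Proposition 2.**

1. $Q_p$ is also the supremum over all nonempty $S\subseteq\mathcal X$. It is therefore the largest metric of a compression-type task with exponent $p$.
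2. $T_p$ is the largest metric of a task that is $p$-Wasserstein regular with constant one.
3. $Q_p\le T_p\le W_p$ and $W_1\le T_p$. In particular $T_1=W_1$.

*Proof.* For the first point, exhaust a countable dense subset of $S$ by finite sets and use dominated convergence.

Minkowski's inequality, applied to a coupling, gives $T_p\le W_p$ (Villani, 2009, Proposition 7.29). Conversely, testing regularity on two Diracs shows that each $\ell(\cdot,h)^{1/p}$ is 1-Lipschitz. This proves the second point.

Finally, $D_S$ is 1-Lipschitz, so $Q_p\le T_p$. For bounded 1-Lipschitz $f$ we have $\|c+f\|_\pi=c+\pi(f)+O(1/c)$ as $c\to\infty$, so $W_1\le T_p$ by duality. ∎

### 2.2 Necessary Losses

We identify four obstacles to reversing these inequalities. Propositions 4, 5 and 6 are proved in Appendix A.

#### 2.2.1 A Hölder Exponent is Necessary when $p>1$

**Lemma 3.** Let $D(x,y)=1$ and $\pi_t=(1-t)\delta_x+t\delta_y$. For $t,t'\in[1/4,3/4]$,
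$$W_p^p(\pi_t,\pi_{t'})=|t-t'|\qquad\text{and}\qquad T_p(\pi_t,\pi_{t'})\le4p\,|t-t'|.$$

*Proof.* The first identity is immediate. Let $\phi\ge0$ be 1-Lipschitz and $M=\max(\phi(x),\phi(y))$. Then $|\mu(\phi^p)|\le p|t-t'|M^{p-1}$, and (1) applies with $a\ge4^{-1/p}M$. ∎

Hence no regular task can control $W_p$ with an exponent larger than $1/p$.

#### 2.2.2 A Logarithm is Necessary

For $p=1$, one might hope that $Q_1$ and $W_1$ are equivalent. This fails because a Lipschitz function can oscillate at many scales in the same place, while a distance function is nearly concave at all scales below its own value.

**Proposition 4.** Let $\mathcal X$ be a nonzero Hilbert space, $n\ge2$ and $\varepsilon=4^{-n}/2$. There are $\pi,\pi'$, supported on the same $2^n$ points of a unit segment, such that
$$W_1(\pi,\pi')\ge(n-1)\varepsilon/2\qquad\text{and}\qquad Q_p(\pi,\pi')\le C_p\,\varepsilon\quad\text{for every }p\ge1.$$

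#### 2.2.3 A Power of $K$ is Necessary when $p>1$

When $p>1$, the risk is dominated by the points far from the centers. Discrepancies at different scales can then no longer be added up, even when they occur in different places.

**Proposition 5.** Let $\mathcal X$ be a nonzero Hilbert space, $p>1$ and $K\ge3$. There are distinct $\pi,\pi'\in\mathfrak S_K$ such that $K^{1/p}\,Q_p(\pi,\pi')\le C_p\,W_1(\pi,\pi')$.

#### 2.2.4 An Assumption on the Space is Necessary

If centers must be chosen among the data points, as in K-medoids, the loss can be polynomial even for $p=1$.

**Proposition 6.** For $K=2^n$ with $n\ge1$, there are a metric space with $K$ points and distinct distributions on it such that $W_1\ge\frac13K^{\log_2(3/2)}\,Q_1$.

### 2.3 Upper Bounds: Arbitrary Distributions

In a geodesic space, the obstacles of Lemma 3 and Proposition 4 are the worst possible.

**Theorem 7.** Let $\mathcal X$ be geodesic and let $\pi,\pi'$ be supported in a common set of diameter at most $R$. Then
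$$W_1\le C_1\,Q_1\log\frac{eR}{Q_1}\qquad\text{and}\qquad W_p^p\le C_p\,R^{p-1}\,Q_p\quad\text{for }p>1.$$

Here and below, a bound of the form $Q\log(\cdot)$ is read as zero when $Q=0$.

The power $1/p$ disappears when we aim to control another task rather than $W_p$. The diameter is then replaced by the risk.

**Theorem 8.** Let $\mathcal X$ be geodesic, $\pi,\pi'\in\mathcal P_p$, and let $\phi\ge0$ be 1-Lipschitz. Then
$$\big|\|\phi\|_\pi-\|\phi\|_{\pi'}\big|\ \le\ C_p\,Q_p\,\log\Big(2+\frac{\|\phi\|_{\pi+\pi'}}{Q_p}\Big).$$

For example, two distributions with nearly the same K-means risks for all $K$ give nearly the same squared error to every 1-Lipschitz regressor of bounded risk.

Both theorems are proved in Appendix B. The main tool replaces convolution, which is unavailable in a general space, by the average
$$A_sh(x)=\mathbb E\ \inf_{B(x,sU)}h$$
over a random radius $sU$. For a suitable $U$ and a Lipschitz $h$, the difference $A_sh-A_{2s}h$ is *exactly* a combination of distance functions with bounded total weight. No covering number enters, which is why the constants do not depend on the dimension.

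### 2.4 Upper Bounds: Mixtures of Diracs

A mixture of $K$ Diracs can involve about $K$ different scales, so bounding each scale separately is too costly. The next theorem treats many scales at once and matches Propositions 4 and 5. Define
$$\Gamma_1(K)=\log(2K),\qquad \Gamma_p(K)=K^{1/p}\quad\text{for }p>1.$$

**Theorem 9.** Let $\mathcal X$ be geodesic. For every $\pi\in\mathcal P_p$ and $\tau\in\mathfrak S_K$,
$$W_1(\pi,\tau)\ \le\ T_p(\pi,\tau)\ \le\ C_p\,\Gamma_p(K)\,Q_{K,p}(\pi,\tau).$$

Only $\tau$ is required to be discrete. Nothing is assumed about its weights or the distances between its atoms.

*Proof.* Appendix B.4 proves $T_p\le C_p\Gamma_p(K)Q_p$ for two distributions on a common set of at most $K$ points. We reduce to that case.

Let $Z=\operatorname{supp}\tau$ and $q=Q_{K,p}(\pi,\tau)$. Let $\tau'$ be the image of $\pi$ under a measurable nearest-point map onto $Z$. Since $\|D_Z\|_\tau=0$, we have $W_p(\pi,\tau')\le\|D_Z\|_\pi\le q$.

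For distributions on $Z$, one nearest center for each point of $Z$ is enough. Hence
$$Q_p(\tau',\tau)=Q_{K,p}(\tau',\tau)\le2q.$$
The triangle inequality gives $T_p(\pi,\tau)\le q+2C_p\Gamma_p(K)\,q$. ∎

**Remark 10.** The same argument gives $Q_p(\pi,\tau)\le3Q_{K,p}(\pi,\tau)$. For arbitrary $\pi,\pi'\in\mathcal P_p$ it follows that
$$Q_p(\pi,\pi')\le3\,Q_{K,p}(\pi,\pi')+4\inf_{\tau\in\mathfrak S_K}W_p(\pi',\tau).$$
Theorems 7 and 8 therefore apply with $K$ centers, up to the optimal quantization error.

### 2.5 Conclusion and Related Works

The table summarizes the optimal controls.

| Setting | $p=1$ | $p>1$ |
|---|---|---|
| Supports of diameter one | $W_1\lesssim Q_1\log(e/Q_1)$ | $W_p\lesssim Q_p^{1/p}$ |
| One distribution in $\mathfrak S_K$ | $W_1\lesssim \log(2K)\,Q_{K,1}$ | $W_1\le T_p\lesssim K^{1/p}\,Q_{K,p}$ |

#### 2.5.1 Quantization Error Functions

The link between clustering risks and Wasserstein distances goes back to Pollard (1982); see also Canas and Rosasco (2012). The closest work is that of Liu and Pagès (2020), who introduce $Q_{K,p}$ as a distance. They prove that it induces the topology of $W_p$ on $\mathbb R^d$ for large enough $K$, and on Hilbert spaces for $K=p=2$. They also use differences of clustering losses to build approximate identities.

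Their results hold for a fixed $K$ but give no modulus of continuity. Ours let $K$ grow, or restrict one distribution to $\mathfrak S_K$, and give the optimal modulus. We know of no earlier form of Theorems 7, 8 or 9.

#### 2.5.2 Single-Scale and Multiscale Bounds

A weaker converse follows from classical tools. In a geodesic space, $\min(D_S,s)$ is a difference of two distance functions. The theorem of Strassen (1965) then gives $W_1\le s+2RQ_1/s$, hence $W_1\lesssim\sqrt{RQ_1}$. Theorem 7 improves this exponent from $1/2$ to $1$, up to the necessary logarithm.

The usual multiscale bounds on $W_p$ rely on nested partitions (Dereich et al., 2013; Fournier and Guillin, 2015). Pagès and Panloup (2026) use them to compare $W_p$ with uniform discrepancies. Such bounds involve the dimension, whereas our decomposition follows the level sets of the test function and needs no partition.

#### 2.5.3 Borrowed Tools

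Infima over balls are the erosions of mathematical morphology (Serra, 1982), and the law of our random radius is due to Fabius (1966). Inserting a regular function between two Kantorovich potentials is in the spirit of Ilmanen's lemma (see Bernard, 2010). Theorem 9 uses net-trees (Har-Peled and Mendel, 2006) and the counting of light edges of Sleator and Tarjan (1983). Grouping scales by local growth of cardinality is the idea behind measured descent (Krauthgamer et al., 2005).

## 3 Application to Compressive Statistical Learning

In CSL a distribution is known only through its sketch $\mathcal A(\pi)=\int\Phi\,d\pi$ (Gribonval et al., 2021). We recall two definitions from Vayer and Gribonval (2023, Section 4.2). The operator $\mathcal A$ has the *Hölder lower restricted isometric property* (LRIP) on a model set $\mathfrak S$ if
$$\|\tau-\tau'\|_{\mathcal L(\mathcal H),p}\le M\|\mathcal A(\tau)-\mathcal A(\tau')\|_2^\delta+\eta\qquad\text{for all }\tau,\tau'\in\mathfrak S. \tag{2}$$
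A decoder $\Delta$ with values in $\mathfrak S$ has the *Hölder instance optimality property* if
$$\|\pi-\Delta[\mathcal A(\pi)+\mathbf e]\|_{\mathcal L(\mathcal H),p}\le\operatorname{Bias}(\pi,\mathfrak S)+M\|\mathbf e\|_2^\delta+\eta\qquad\text{for all }\pi,\mathbf e. \tag{3}$$

The *kernel* Hölder LRIP is (2) with a kernel norm $\|\tau-\tau'\|_\kappa$ in place of the distance between sketches. The pair $(\mathfrak S,W_1)$ is *$(\kappa,\delta)$-embeddable* if $W_1\lesssim\|\cdot\|_\kappa^\delta$ on $\mathfrak S$.

**Corollary 11.** Let $\mathcal X$ be geodesic and $\mathfrak S\subseteq\mathfrak S_K$.

1. Suppose that (2) or (3) holds for $(K,p)$-clustering. Then it holds for every task that is $p$-Wasserstein regular with constant $L$, after multiplying the right-hand side by $C_pL\,\Gamma_p(K)$.
2. The kernel Hölder LRIP for $(K,p)$-clustering with $\eta=0$ implies that $(\mathfrak S,W_1)$ is $(\kappa,\delta)$-embeddable. For K-medians the two properties are equivalent.

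*Proof.* In every inequality concerned, one argument lies in $\mathfrak S_K$. Apply Theorem 9 and Proposition 2. ∎

A decoder that is accurate for all K-medians risks can thus be reused for any 1-Wasserstein regular task, at a cost of $\log K$.

The corollary also transfers obstacles from $W_1$ to the task. Consider a translation-invariant kernel that is $k$ times differentiable at zero, and the model set of mixtures of $K>k/2$ Diracs in a ball. Vayer and Gribonval (2023, Section 2.3.4) show that embeddability forces $\delta\le2/k$. The kernel Hölder LRIP for K-means or K-medians is therefore subject to the same restriction, however it is proved.

**Remark 12.** For K-means, $W_1$ cannot be replaced by $W_2$ in the second point. Take the model set of Lemma 3 and any kernel that distinguishes $\delta_x$ from $\delta_y$. The kernel LRIP holds with $\delta=1$, while $W_2$ is embeddable only for $\delta\le1/2$.

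## 4 Conclusion & Perspectives

We have determined, up to constants depending on $p$, the worst-case loss in bounding clustering metrics by Wasserstein distances. For K-medians this loss is only logarithmic. For K-means, $W_2$ can be much larger than the metric of any regular task, yet K-means still controls all regular tasks.

Two questions remain open. The first is the optimal exponent in Proposition 6. The second is what can be recovered from smaller classes of compression-type tasks, such as those whose hypotheses are convex sets.

## Appendix A. Proofs of Section 2.2

In a Hilbert space we place the distributions on a line, identified with $\mathbb R$. For a finite set $S$ of centers anywhere in $\mathcal X$, let $u$ be the restriction of $D_S$ to this line, and let $v=u^p$. We write $\operatorname{TV}(\cdot\,;I)$ for the total variation on an interval $I$.

**Lemma 13.** If $u\ge|I|>0$ on $I$, then $\operatorname{TV}(v';I)\le C_p(\min_Iu)^{p-1}$.

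*Proof.* For $c\in S$, the function $x\mapsto\|x-c\|$ is at least $|I|$ on $I$, so its second derivative is at most $1/|I|$ there. Hence $u(x)-x^2/(2|I|)$ is concave on $I$. Since $|u'|\le1$, this gives $\operatorname{TV}(u';I)\le4$.

With $m=\min_Iu$ we have $m\le u\le2m$ on $I$, so $\operatorname{TV}(u^{p-1};I)\le C_pm^{p-1}$. The claim follows from $v'=pu^{p-1}u'$. ∎

### A.1 Proof of Proposition 4

Let $\xi_1,\dots,\xi_n$ be independent uniform signs, and let $\pi'$ be the law of $x=\sum_j4^{-j}\xi_j$. The point $x$ determines the signs. Define
$$\frac{d\pi}{d\pi'}=1+\varepsilon\sum_{j=2}^n4^j\xi_{j-1}\xi_j\ \ge\ \frac13,\qquad f=\sum_{j=2}^n4^{-j}\xi_{j-1}\xi_j .$$
If two sign sequences first differ at index $i$, their points are at least $\frac43 4^{-i}$ apart, and their values of $f$ differ by at most $\frac83 4^{-i}$. So $f$ is 2-Lipschitz on the support. Orthonormality gives $\mu(f)=(n-1)\varepsilon$, which proves the bound on $W_1$.

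For $0\le i\le n-2$, a *cell* $A$ of generation $i$ is obtained by fixing $\xi_1,\dots,\xi_i$. It lies in the interval $I_A$ of length $4^{-i}$ centered at $\sum_{j\le i}4^{-j}\xi_j$. These intervals are nested, and they are disjoint within each generation. We have
$$\mu(v)=\varepsilon\sum_A\beta_A,\qquad\beta_A=4^{i+2}\int_A\xi_{i+1}\xi_{i+2}\,v\,d\pi' .$$
Averaging $4^{i+2}\xi_{i+2}v$ over $\xi_{i+2}$ gives a difference quotient of $v$ within $I_A$. Averaging next over $\xi_{i+1}$ gives half the difference of two such quotients. Therefore $|\beta_A|\le\pi'(A)\operatorname{TV}(v';I_A)$.

Call $A$ *far* if $u\ge4^{-i}$ on $I_A$, and *near* otherwise. On a near cell $u\le2\cdot4^{-i}$, so
$$\sum_{A\text{ near}}|\beta_A|\le16\int u^p\sum_{i:\,4^iu\le2}4^i\,d\pi'\le C_p\,\pi'(u^{p-1}).$$

The maximal far cells $A^*$ are disjoint. The cells $m$ generations below $A^*$ have mass $2^{-m}\pi'(A^*)$ and disjoint intervals. By Lemma 13,
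$$\sum_{A\text{ far}}|\beta_A|\le2\sum_{A^*}\pi'(A^*)\operatorname{TV}(v';I_{A^*})\le C_p\,\pi'(u^{p-1}).$$
Jensen's inequality gives $|\mu(u^p)|\le C_p\varepsilon\|u\|_{\pi'}^{p-1}$, and (1) concludes. ∎

### A.2 Proof of Proposition 5

Let $J=\lfloor K/3\rfloor$, and let $\pi'$ be uniform on the points $m4^{-j}$ with $m\in\{1,2,3\}$ and $1\le j\le J$. Set $\varepsilon=4^{-J}/(6J)$ and
$$\pi=\pi'+\varepsilon\sum_{j=1}^J4^j\big(\delta_{4^{-j}}-2\delta_{2\cdot4^{-j}}+\delta_{3\cdot4^{-j}}\big).$$
This is a probability distribution. The intervals $I_j=[4^{-j},3\cdot4^{-j}]$ are disjoint, so comparing distribution functions gives $W_1=2\varepsilon J$.

Write $\mu(v)=\varepsilon\sum_j\beta_j$ according to the sum above, and let $M$ be the maximum of $u$ on the support of $\pi'$.

If $4^{-j}\ge u(0)/6$, then $u\le9\cdot4^{-j}$ on $I_j$, so $|\beta_j|\le4^{j+1}\min(M,9\cdot4^{-j})^p$. Because $p>1$, these bounds sum to at most $C_pM^{p-1}$.

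The remaining intervals, if any, lie in $I=[0,u(0)/2]$, where $u\ge|I|$. Since $|\beta_j|\le\operatorname{TV}(v';I_j)$, Lemma 13 bounds their total contribution by $C_pM^{p-1}$.

Finally $M\le(3J)^{1/p}\|u\|_{\pi'}$, so (1) gives $Q_p\le C_p\,\varepsilon J^{1-1/p}$. ∎

### A.3 Proof of Proposition 6

We construct spaces $\mathcal X_n$ with $2^n$ points and signed measures $\mu_n$ of total mass zero. Let $w_n$ be the supremum of $\mu_n(f)$ over 1-Lipschitz $f$, and let $q_n=\max_{S\ne\emptyset}|\mu_n(D_S)|$. Start from the difference of two Diracs at distance one, so that $w_1=q_1=1$.

Choose a 1-Lipschitz $f\ge0$ with $\mu_n(f)=w_n$, a point $o\in\mathcal X_n$, and a large $R\ge\operatorname{diam}\mathcal X_n$. Let $\mathcal X_{n+1}$ consist of two copies of $\mathcal X_n$. The distance from $x$ in one copy to $y$ in the other is $R+f(x)+f(y)$. This defines a metric because $f$ is 1-Lipschitz.

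Put $\lambda=\mu_n-(w_n/R)\delta_o$, and let $\mu_{n+1}$ equal $\lambda$ on the first copy and $-\lambda$ on the second. As $R\to\infty$:

- A copy that meets $S$ contributes at most $q_n+o(1)$ to $|\mu_{n+1}(D_S)|$.
- On a copy that misses $S$, we have $D_S=R+f+c$ with a constant $0\le c\le\max f$. Its contribution is $|w_n-(w_n/R)(R+f(o)+c)|=o(1)$.

Hence $q_{n+1}\le2q_n+o(1)$. The function equal to $f-R/2$ on the first copy and $R/2-f$ on the second is 1-Lipschitz, and it gives $w_{n+1}\ge3w_n-o(1)$.

Taking $R$ large enough at each step yields $w_n/q_n\ge\frac12(3/2)^{n-1}$. The normalized positive and negative parts of $\mu_n$ are the required distributions. ∎

## Appendix B. Proofs of Sections 2.3 and 2.4

From now on $\mathcal X$ is geodesic, $Q=Q_p(\pi,\pi')$, $Z=\operatorname{supp}\nu$, and $s_j=2^j$ for $j\in\mathbb Z$.

### B.1 Soft Indicators

Let $U=\sum_{i\ge1}2^{-i}U_i$, where the $U_i$ are independent and uniform on $[0,1]$, and let $\Theta(y)=\mathbb P(U\le y)$. This function equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty]$. It is smooth, since the characteristic function of $U$ decays faster than any power. As $2U$ is the sum of $U_1$ and an independent copy of $U$,
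$$\Theta(y/2)=\int_0^1\Theta(y-u)\,du. \tag{4}$$

There is also a continuous function $c$, depending only on $p$, such that
$$\Theta(y)=\int_0^3c(v)\,(y-v)_+^p\,dv\qquad\text{for }0\le y\le3. \tag{5}$$
Indeed, let $I^\alpha$ be the Riemann–Liouville integral from $0$, and let $m=\lfloor p\rfloor+2$. All derivatives of $\Theta$ vanish at $0$, so $\Theta=I^{p+1}\big(I^{m-p-1}\Theta^{(m)}\big)$, which is (5).

For any set $E$, let $E^r=\{D_E<r\}$, with $\emptyset^r=\emptyset$. For an open set $O$, define its *depth*, *erosion* and *soft indicator* by
$$e_O=D_{\mathcal X\setminus O},\qquad O_{-r}=\{e_O>r\},\qquad\chi_{O,s}=\Theta(e_O/s),$$
with $e_{\mathcal X}=\infty$. The value $\chi_{O,s}(x)$ depends only on $O\cap B(x,s)$. Moreover,
$$e_{O\cap O'}=\min(e_O,e_{O'}),\qquad e_{O_{-r}}=(e_O-r)_+,\qquad e_{\bigcup O_i}=\sum_ie_{O_i}\ \text{ for disjoint open }O_i. \tag{6}$$
The second identity follows by moving along geodesics towards $\mathcal X\setminus O$. The third holds because balls are connected.

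The *local discrepancy* of an open set $V$ at scale $s$ is
$$\Lambda_s(V)=\sup\{|\mu(\chi_{O,s})|:\ O\subseteq V\text{ open}\}.$$
The next lemma is the only point at which clustering risks enter the proofs.

**Lemma 14 (Packing).** For countably many disjoint open sets $V_i$ and scales $\sigma_i>0$,
$$\sum_i\sigma_i^p\,\Lambda_{\sigma_i}(V_i)\le C_p\,Q\,\Big(\sum_i\sigma_i^p\,\nu(V_i)\Big)^{1-1/p},$$
where the last factor is read as $1$ when $p=1$.

*Proof.* It suffices to consider finitely many open sets $O_i\subseteq V_i$. Separating the indices according to the sign of $\mu(\chi_{O_i,\sigma_i})$, we only need to bound $|\sum_i\sigma_i^p\mu(\chi_{O_i,\sigma_i})|$. We may assume $O_i\ne\mathcal X$, because $\mu(1)=0$.

*Thin sets.* Suppose first that $e_{O_i}\le3\sigma_i$ everywhere. Let $O(v)=\bigcup_i(O_i)_{-v\sigma_i}$. By (5) and (6),
$$\sum_i\sigma_i^p\chi_{O_i,\sigma_i}=\int_0^3c(v)\,e_{O(v)}^p\,dv.$$
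Each $e_{O(v)}$ is finite, so it is the distance to a nonempty set. By (1) and Proposition 2,
$$|\mu(e_{O(v)}^p)|\le pQ\,\|e_{O(v)}\|_\nu^{p-1}\le pQ\Big(3^p\sum_i\sigma_i^p\nu(V_i)\Big)^{1-1/p}.$$
This proves the bound for thin sets.

*General sets.* Fix an open $O\ne\mathcal X$ and $s>0$, and put $y=e_O/s$. For integers $l\ge0$, let
$$F_l=\{l<y<l+3\},\qquad G_l=\{l+1<y<l+3\},\qquad w=\chi_{\{y<l+3\},s}.$$
By (6), $\chi_{F_l,s}=\min(\Theta(y-l),w)$ and $\chi_{G_l,s}=\min(\Theta(y-l-1),w)$. Where $y\le l+2$ we have $w=1$. Where $y\ge l+2$, both values of $\Theta$ equal $1$. In either case,
$$\chi_{F_l,s}-\chi_{G_l,s}=\Theta(y-l)-\Theta(y-l-1).$$
The sum over $l\ge0$ is $\chi_{O,s}$.

The sets $F_l$ lie in $O$, have depth at most $3s$, and are disjoint within each residue class of $l$ modulo $3$. The same holds for the $G_l$. By (6), $\chi_{O,s}$ is therefore a sum of three soft indicators minus three others, each of an open subset of $O$ with depth at most $3s$. Apply the thin case six times. ∎

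**Lemma 15 (Localization).** Let $O,O'$ be open, $E\subseteq\mathcal X$ and $s>0$.

1. If $\chi_{O,s}=\chi_{O',s}$ on $Z\setminus E$, then $|\mu(\chi_{O,s}-\chi_{O',s})|\le2\Lambda_s(E^s)$.
2. If at each point of $Z\setminus E$ the depths $e_O,e_{O'}$ are both zero or both at least $2s$, then $|\mu(\chi_{O,s}-\chi_{O',2s})|\le2\Lambda_s(E^s)$.
3. If $E=E_1\cup\dots\cup E_m$, then $\Lambda_s(E^s)\le2\sum_k\Lambda_s(E_k^{3s})$.

*Proof.* For the first point, note that $\chi_{O\cap E^s,s}=\min(\chi_{O,s},\chi_{E^s,s})$ and that $\chi_{E^s,s}=1$ on $E$. Intersecting both $O$ and $O'$ with $E^s$ therefore leaves the difference of their soft indicators unchanged on $Z$.

For the second, (4) and (6) give $\chi_{O',2s}=\int_0^1\chi_{O'_{-us},s}\,du$. Apply the first point for each $u$.

For the third, let $O\subseteq E^s$ and $O_k=O\cap(E_1^s\cup\dots\cup E_k^s)$, with $O_0=\emptyset$. The soft indicators of $O_k$ and $O_{k-1}$ agree outside $E_k^{2s}$. Apply the first point and sum over $k$. ∎

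The families of soft indicators integrated below are continuous in $x$ and piecewise monotone in the parameter, hence jointly measurable.

### B.2 Proof of Theorem 7

For a bounded function $h$, let $h^{[r]}(x)=\inf_{B(x,r)}h$ and $A_sh=\mathbb E\,h^{[sU]}$. Let $O_t(h)$ be the interior of $\{h>t\}$. Then
$$h^{[r]}(x)>t\ \Longrightarrow\ e_{O_t(h)}(x)\ge r\ \Longrightarrow\ h^{[r]}(x)\ge t.$$
The layer-cake formula gives $A_sh=\inf h+\int_{\inf h}^\infty\chi_{O_t(h),s}\,dt$. In a geodesic space we also have $(h^{[r]})^{[r']}=h^{[r+r']}$. Consequently
$$\mu(A_sh)=\int_{\mathbb R}\mu(\chi_{O_t(h),s})\,dt,\qquad A_{2s}h=\int_0^1A_s\big(h^{[us]}\big)\,du. \tag{7}$$

By Kantorovich duality (Villani, 2009, Theorem 5.10), $W_p^p$ is the supremum of $\pi(\psi)-\pi'(f)$ over bounded continuous $\psi,f$ with $\psi(x)-f(y)\le D(x,y)^p$. Fix such a pair and set
$$b_j=(5s_j)^p,\qquad f_j(x)=\inf\{f(y):y\in Z,\ D(x,y)\le4s_j\}\in(-\infty,\infty].$$
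Call a bounded function $h$ *$j$-admissible* if

- $h\le f_j$ on $\mathcal X$, and
- $h\ge\psi(z)-b_j$ on $B(z,s_j)$ for every $z\in Z$.

Such a function satisfies $\psi-b_j\le A_{s_j}h\le f$ on $Z$, so
$$\pi(\psi)-\pi'(f)\le b_j+\mu(A_{s_j}h). \tag{8}$$

We construct admissible functions from coarse to fine scales. We may assume $R>0$. Choose $J$ with $R\le s_J<2R$. The constant $h=\inf_Zf$ is $J$-admissible and has $\mu(A_{s_J}h)=0$.

*Inductive step.* Let $h$ be $(j+1)$-admissible, and write $s=s_j$ and $\gamma=b_{j+1}-b_j$. By (7), there is $u\in(0,1)$ such that $g=h^{[us]}$ satisfies $\mu(A_sg)\le\mu(A_{2s}h)$. Put
$$h'=\min(g+\gamma,f_j).$$
Since $g\le f_{j+1}\le f_j$, we have $g\le h'\le g+\gamma$, so $h'$ is bounded. For $z\in Z$, we have $g\ge\psi(z)-b_{j+1}$ and $f_j\ge\psi(z)-b_j$ on $B(z,s)$. Thus $h'$ is $j$-admissible.

*Cost of the step.* The sets $\{h'>t\}$ and $\{g+\gamma>t\}$ differ only on $F_t=\{f_j\le t<g+\gamma\}$. The soft indicators of their interiors therefore agree outside $F_t^s$, and Lemma 15(1) gives
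$$\big|\mu(\chi_{O_t(h'),s}-\chi_{O_t(g+\gamma),s})\big|\le2\Lambda_s(F_t^{2s}).$$
Suppose that $x\in F_t$, $x'\in F_{t'}$ and $D(x,x')<4s$. Then $f_{j+1}(x')\le f_j(x)$, so
$$t'<g(x')+\gamma\le f_{j+1}(x')+\gamma\le f_j(x)+\gamma\le t+\gamma.$$
By symmetry $|t-t'|<\gamma$. For each $v$, the sets $F_t^{2s}$ with $t\in v+\gamma\mathbb Z$ are thus disjoint, and Lemma 14 bounds the sum of their local discrepancies by $C_pQ/s$.

Integrating over $v\in[0,\gamma)$ and using (7), together with $\mu(A_s(g+\gamma))=\mu(A_sg)$, we obtain
$$\mu(A_sh')\le\mu(A_sg)+C_p\gamma Q/s\le\mu(A_{2s}h)+C_p\,Q\,s^{p-1}.$$

*Conclusion.* By induction and (8), for every $j\le J$,
$$W_p^p\le(5s_j)^p+C_p\,Q\sum_{j\le i<J}s_i^{p-1}.$$
If $p>1$ or $Q=0$, let $j\to-\infty$. If $p=1$ and $Q>0$, choose $j$ with $Q/2<s_j\le Q$. Since $Q\le R$, we have $0\le J-j\le\log_2(4R/Q)$, which gives the result. ∎

### B.3 Proof of Theorem 8

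Fix a 1-Lipschitz $\phi\ge0$. We first put Lemma 14 in an integrated form.

**Lemma 16.** Let $0<\theta\le1/128$ and let $\Omega$ be open. Suppose that for each $t>0$ we are given a scale $\sigma(t)\in(\theta t/2,\theta t]$ and an open set
$$V_t\subseteq\Omega\cap\{e^{-128\theta}t<\phi<e^{128\theta}t\}.$$
If $g$ is measurable and $0\le g(t)\le\Lambda_{\sigma(t)}(V_t)$, then
$$\int_0^\infty t^{p-1}g(t)\,dt\le C_p\,Q\,\|\phi\mathbf 1_\Omega\|_\nu^{p-1}.$$

*Proof.* For $v\in[0,256\theta)$, let $t_i=e^{v+256\theta i}$ with $i\in\mathbb Z$. The sets $V_{t_i}$ are disjoint, and $\sigma(t_i)\le e\theta\phi$ on $V_{t_i}$. Lemma 14 gives
$$\sum_it_i^p\,g(t_i)\le(2/\theta)^p\,C_pQ\,\big(e\theta\|\phi\mathbf 1_\Omega\|_\nu\big)^{p-1}\le C_p\,\theta^{-1}Q\,\|\phi\mathbf 1_\Omega\|_\nu^{p-1}.$$
Integrating over $v$ proves the claim. ∎

We now decompose $\phi^p$, leaving some freedom that will be used in Section B.4. Let $\phi_j$ be any functions with $|\phi_j-\phi|\le16s_j$. Let $O_{j,t}$ be the interior of $\{\phi_j>t\}$, and let $\chi_{j,t}=\chi_{O_{j,t},s_j}$. Then
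$$e_{O_{j,t}}=0\ \text{ on }\{\phi\le t-16s_j\},\qquad e_{O_{j,t}}\ge\phi-t-16s_j\ \text{ on }\mathcal X. \tag{9}$$
In particular, outside the band
$$H_{j,t}=\{|\phi-t|<34s_j\},$$
the depths of $O_{j,t}$ and $O_{j+1,t}$ are both zero or both at least $2s_j$.

Define the integer $j(t)$ by $t/256<s_{j(t)}\le t/128$. For $l\ge0$, set
$$\theta_l=2^{-l}/128,\qquad\Psi_l=\int_0^\infty p\,t^{p-1}\,\chi_{j(t)-l,\,t}\,dt.$$

**Lemma 17.** For every $l\ge0$ we have $|\Psi_l-\phi^p|\le C_p2^{-l}\phi^p$. Moreover, $|\mu(\Psi_0)|$ and all $|\mu(\Psi_l-\Psi_{l-1})|$ with $l\ge1$ are at most $C_pQ\|\phi\|_\nu^{p-1}$.

*Proof.* By (9), $\chi_{j(t)-l,t}$ equals $0$ where $\phi\le(1-16\theta_l)t$, and equals $1$ where $\phi\ge(1+17\theta_l)t$. Hence
$$(1+17\theta_l)^{-p}\phi^p\le\Psi_l\le(1-16\theta_l)^{-p}\phi^p,$$
which proves the first claim.

For $l\ge1$ and $j=j(t)-l$, Lemma 15(2) gives $|\mu(\chi_{j,t}-\chi_{j+1,t})|\le2\Lambda_{s_j}(H_{j,t}^{s_j})$. On $H_{j,t}^{s_j}$ we have $|\phi-t|<35\theta_lt$. Lemma 16 with $\theta=\theta_l$ therefore bounds $|\mu(\Psi_l-\Psi_{l-1})|$.

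For $\Psi_0$, we use $j(2t)=j(t)+1$. A change of variables gives
$$(1-2^{-p})\Psi_0=\int_0^\infty p\,t^{p-1}\big(\chi_{j(t),t}-\chi_{j(t)+1,2t}\big)\,dt.$$
By (9), Lemma 15(2) applies to the integrand with $s=s_{j(t)}$ and $E=\{t-16s<\phi<2t+34s\}$. Since $E^s\subseteq\{t/e<\phi<et\}$, Lemma 16 with $\theta=1/128$ concludes. ∎

To prove Theorem 8, take $\phi_j=\phi$. Lemma 17 and (1) give, for every $l\ge0$,
$$\big|\|\phi\|_\pi-\|\phi\|_{\pi'}\big|\le C_p\big((l+1)\,Q+2^{-l}\|\phi\|_\nu\big).$$
Choose $l=\lceil\log_2(2+\|\phi\|_\nu/Q)\rceil$, or let $l\to\infty$ if $Q=0$. ∎

### B.4 End of the Proof of Theorem 9

Assume $|Z|\le K$ and fix a 1-Lipschitz $\phi\ge0$. By (1) and Lemma 17, it suffices to choose the $\phi_j$ so that
$$\Sigma:=\sum_{l\ge1}|\mu(\Psi_l-\Psi_{l-1})|\le C_p\,\Gamma_p(K)\,Q\,\|\phi\|_\nu^{p-1}. \tag{10}$$
We flatten $\phi$ around a hierarchy of nets, chosen so that each point of $Z$ takes part in few scales.

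#### B.4.1 The Nets

We construct sets $N_j\subseteq Z$ and maps $a_j:Z\to N_j$. The fibers of $a_j$ are called *clusters*. For very negative $j$, the set $Z$ is $32s_j$-separated, and we take $N_j=Z$ and $a_j=\mathrm{id}$.

To pass from $j$ to $j+1$, scan $N_j$ in order of nonincreasing cluster cardinality. Keep a point if it is at distance at least $32s_{j+1}$ from all points already kept. Otherwise, reassign its cluster to an already kept point at distance less than $32s_{j+1}$. By induction, $N_{j+1}\subseteq N_j$, the set $N_j$ is $32s_j$-separated, and $D(z,a_j(z))<64s_j$.

We say that a reassigned cluster, and each of its points, *moves at step $j$*. The move has *rank* $k$ if the cardinality of the cluster is in $[2^k,2^{k+1})$. We use two facts.

**(N1)** Each point makes at most one move of each rank, and at most $\log_2K$ moves in total. This holds because a move at least doubles the cardinality of its cluster. The clusters that make a move of rank $k$ are therefore disjoint, so there are at most $K2^{-k}$ of them.

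**(N2)** If $z\in Z$ and $D_{N_{j+1}}(z)\ge4s_j$, then $z$ moves at some step in $\{j-4,\dots,j\}$. Otherwise $a_{j+1}(z)=a_{j-4}(z)$ would be at distance less than $64s_{j-4}=4s_j$ from $z$.

Define $\phi_j=\phi(y)$ on each of the disjoint balls $B(y,16s_j)$ with $y\in N_j$, and $\phi_j=\phi$ elsewhere. Let
$$Y_j=\{z\in Z:D_{N_{j+1}}(z)\ge8s_j\},\qquad E_{j,t}=Y_j\cap H_{j,t}.$$
For $z\in Z\setminus Y_j$, the functions $\phi_j$ and $\phi_{j+1}$ equal the same constant on $B(z,2s_j)$. Lemma 15(2) therefore gives
$$|\mu(\chi_{j,t}-\chi_{j+1,t})|\le2\Lambda_{s_j}\big(E_{j,t}^{s_j}\big). \tag{11}$$

#### B.4.2 The Case $p=1$

Let $m_j(x)$ be the number of moves of $x$ at steps up to $j$. Give each $z\in Y_j$ the *color*
$$c_j(z)=\max\{m_j(x):x\in Z\cap B(z,4s_j)\}\in\{0,\dots,\lfloor\log_2K\rfloor\}.$$

We claim that if $z\in Y_j$ and $z'\in Y_{j'}$ have the same color and $j'\le j-5$, then $B(z,3s_j)$ and $B(z',3s_{j'})$ are disjoint. Suppose that they meet. Every $x\in Z\cap B(z',4s_{j'})$ then satisfies $D(x,z)<3s_j+7s_{j'}<4s_j$, hence $D_{N_{j+1}}(x)>4s_j$. By (N2), $m_j(x)\ge m_{j'}(x)+1$. It follows that $c_j(z)>c_{j'}(z')$, a contradiction.

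Let $E_{j,t,k}$ be the part of $E_{j,t}$ with color $k$. By (11) and Lemma 15(3),
$$\Sigma\le4\sum_k\sum_j\int_{\mathbb R}\Lambda_{s_j}\big(E_{j,t,k}^{3s_j}\big)\,dt,$$
where the integrands are piecewise constant because $Z$ is finite.

Fix a color $k$, a residue class of $j$ modulo $5$, and $v\in[0,1)$. Consider the sets $E_{j,t,k}^{3s_j}$ with $j$ in this class and $t\in74s_j(v+\mathbb Z)$. Those with different $j$ are disjoint by the claim. Those with the same $j$ are disjoint because $|\phi-t|<37s_j$ on each of them.

Lemma 14 bounds the sum of $s_j\Lambda_{s_j}$ over this whole family by $C_1Q$. Integrating over $v$, and summing over the five residues and the colors, gives $\Sigma\le C_1Q\log(2K)$.

#### B.4.3 The Case $p>1$

For $l\ge1$, let $\Omega_l$ be the union over $t>0$ of the sets $E_{j,t}^{s_j}$ with $j=j(t)-l$. By (11) and Lemma 16,
$$\Sigma\le C_p\,Q\sum_{l\ge1}\|\phi\mathbf 1_{\Omega_l}\|_\nu^{p-1}. \tag{12}$$

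Let $x\in Z\cap E_{j,t}^{s_j}$ with $j=j(t)-l$. Then $D_{N_{j+1}}(x)>7s_j$, so by (N2) the point $x$ moves at some step $i\in\{j-4,\dots,j\}$. Also $t/2<\phi(x)<2t$, so $|j(\phi(x))-j(t)|\le1$. Since $t\ge256s_j$, we obtain
$$l-1\le j(\phi(x))-i\le l+5\qquad\text{and}\qquad\phi(x)>128s_i. \tag{13}$$

Let $\Omega_{l,k}$ be the set of $x\in Z$ that make a move of rank $k$ at a step $i$ satisfying (13). As $k$ varies, these sets cover $Z\cap\Omega_l$. For a fixed $k$ they have two properties.

*Each point belongs to at most $7$ of the sets $\Omega_{l,k}$.* Indeed, by (N1) the point determines $i$, and (13) then leaves seven values of $l$.

*At most $8K2^{-k}$ of the sets $\Omega_{l,k}$ are nonempty.* A cluster moving at step $i$ has diameter less than $128s_i$. On those of its points where $\phi>128s_i$, the values of $\phi$ are within a factor two of each other. So $j(\phi(x))$ takes at most two consecutive values there, and the cluster accounts for at most eight values of $l$. The count follows from (N1).

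Subadditivity of $a\mapsto a^{1-1/p}$ and Hölder's inequality now give
$$\sum_l\|\phi\mathbf 1_{\Omega_l}\|_\nu^{p-1}\le\sum_{k\ge0}\sum_l\|\phi\mathbf 1_{\Omega_{l,k}}\|_\nu^{p-1}\le\sum_{k\ge0}\big(8K2^{-k}\big)^{1/p}\big(7\|\phi\|_\nu^p\big)^{1-1/p}\le C_pK^{1/p}\|\phi\|_\nu^{p-1}.$$
Together with (12), this proves (10). ∎
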